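\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Al}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\vph}{\varphi}
\newcommand{\vep}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\tot}{tot}

\title{Necessary and sufficient conditions for a quadrature rule\\ to preserve the stability of integral delay systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

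\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
Replacing the integral of an integral delay system, or of a finite spectrum assignment law, by a quadrature sum can destroy stability however fine the rule is. We compute the upper limit of the spectral abscissa under refinement, for continuous kernels and convergent rules whose absolute weights have bounded density. This leads to a classification of the rules that, once fine enough, preserve the stability of every stable loop with stable internal dynamics. For nonnegative weights and two or more inputs, they are the renewal measures of random walks with small steps, up to a uniformly small error in the frequency response. For one input we characterize a strictly larger class. No composite rule of order greater than two preserves stability. Neither does the Gauss--Legendre rule, whose exact stability condition we obtain from an arithmetic property of the Legendre zeros. It does preserve stability when its $N$ nodes are rounded to a uniform grid whose size tends to infinity at most polynomially in $N$.
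\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

An integral delay equation (IDE) is a renewal equation with finite memory~\cite{BC}. Besides their classical role in demography and epidemiology, IDEs describe the internal dynamics of predictor-based controllers, such as the finite spectrum assignment law of Manitius and Olbrot~\cite{MO}. Ortiz, Egorov and Mondi\'e~\cite{OEM} characterized the exponential stability of an IDE by the positivity of matrices built from its delay Lyapunov matrix. Their motivation from control is that the integral in the control law must be evaluated numerically. Their criterion leaves the next question open: if the IDE is stable, is the implemented law stable?

The question goes back to Van Assche et al.~\cite{VDLR}, who observed that a quadrature can destabilize the loop at every precision. Engelborghs, Dambrine and Roose~\cite{EDR} traced this to eigenvalues of high frequency. Mondi\'e, Dambrine and Santos~\cite{MDS} identified the stability of the IDE as a necessary condition. Michiels et al.~\cite{MMRD} pointed out that the outcome depends on the rule. For one input and a kernel $F$, they showed that fine implementations of a stable loop tolerate small independent perturbations of the nodes if $\int|F|<1$, and do not if $\int|F|>1$. The implementation problem appears among the open problems of the survey~\cite{Richard}. It has mostly been circumvented, by filters, holds or other approximations~\cite{MM,Mirkin,Zhong,LDES}, and filtered laws are still under study~\cite{MBA}. To our knowledge, the gap between the two conditions above has not been closed for a general rule, and the rules for which the stability of the IDE suffices have not been identified.

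This paper settles both points for a broad class of rules, which contains all convergent rules with nonnegative weights and all composite rules. To a rule we attach a set of functions $\vph$, its \emph{aliases}, which does not depend on the system. Fine implementations are stable with a common decay rate if and only if the ideal loop and all the IDEs with kernels $\vph F$ are stable. We then determine the functions $\vph$ that map stable kernels to stable kernels. The main consequence concerns nonnegative weights and at least two inputs: a rule preserves stability if and only if it is asymptotically a renewal measure.

We also compute the aliases of the composite and Gauss--Legendre rules. For the latter we prove that all but $o(N)$ of the positive zeros of the Legendre polynomial $P_N$ are rationally independent. As a result, exact Gauss nodes impose a small gain condition on the kernel. The same nodes, rounded to a clock of polynomial resolution, require only the stability of the IDE.

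All the results concern the limit of fine rules, and we do not estimate how fine a rule must be. The nodes are taken exactly as specified, which is appropriate for delays produced by a common clock. Independent errors in the delays remain subject to the condition of~\cite{MMRD}.

Several ideas come from elsewhere. Aliases are an instance of the method of limit operators~\cite{RRS}, and Kronecker's theorem is a standard tool for difference equations~\cite{AH,HVL}. Renewal rules are related to Lubich's convolution quadrature~\cite{Lubich}. Our single-input condition is modelled on the P\'olya--Schur theory of multipliers~\cite{RS}, and our order barrier is an analogue of Dahlquist's~\cite{Dahl}. The $p$-adic Newton polygon of $P_N$ has long been used to study its irreducibility~\cite{Wahab,CH}, which we do not assume.

Section~\ref{sSys} describes the system and Section~\ref{sAux} introduces the aliases. They are computed for specific rules in Section~\ref{sAl}. Section~\ref{sKey} contains the limit formula for the spectral abscissa and the results on multipliers. The classification and its consequences are in Section~\ref{sMain}, followed by examples in Section~\ref{sEx} and by a conclusion. The longer proofs are collected in the appendix.

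\textit{Notation:} The unit mass at $\theta$ is $\delta_\theta$, convolution is denoted by $*$, and $\spr$ is the spectral radius. Measures on $[0,1]$ converge weakly if their integrals against every continuous function converge. A function $\vph\in L^\infty(0,1)$ is identified with the measure $\vph\,d\theta$. The supremum of the empty set is $-\infty$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The System}\label{sSys}

We scale time so that the delay equals one, and study the loop
\begin{equation}\label{eSys}
\dot x(t)=Ax(t)+Bu(t-1),\qquad u(t)=Cx(t)+\int_0^1F(\theta)u(t-\theta)\,d\theta .
\end{equation}
Here $x(t)\in\R^n$, $u(t)\in\R^m$, the matrices are real, and the kernel $F$ is continuous. The internal dynamics of the control law is the IDE
\begin{equation}\label{eIDE}
u(t)=\int_0^1F(\theta)u(t-\theta)\,d\theta .
\end{equation}
We allow $n=0$, in which case \eqref{eSys} reduces to \eqref{eIDE}.

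For a bounded measurable complex kernel $G$, put
\[
H_G(s)=I-\int_0^1e^{-s\theta}G(\theta)\,d\theta,\qquad \alpha(G)=\sup\{\re s:\det H_G(s)=0\}.
\]
By the Riemann--Lebesgue lemma, $H_G(s)\to I$ as $|s|\to\infty$ in any right half-plane. Hence $\alpha(G)$ is attained whenever it is finite. The characteristic function of \eqref{eSys} is
\begin{equation}\label{eChi}
\chi(s)=\det\begin{bmatrix}sI-A&-e^{-s}B\\-C&H_F(s)\end{bmatrix},
\end{equation}
and its spectral abscissa $\alpha_0$ is the supremum of the real parts of its zeros. The finite spectrum assignment law with gain $K$ corresponds to
\begin{equation}\label{eFSA}
C=Ke^{A},\qquad F(\theta)=Ke^{A\theta}B,\qquad \chi(s)=\det(sI-A-BK).
\end{equation}

A quadrature formula is a measure $\mu_N=\sum_jw_j\delta_{\theta_j}$ with finitely many nodes $\theta_j\in[0,1]$ and real weights $w_j$, both depending on an index $N\ge1$. The corresponding \emph{implementation} of \eqref{eSys} is
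\begin{equation}\label{eImp}
\dot x(t)=Ax(t)+Bu(t-1),\qquad u(t)=Cx(t)+\sum_jw_jF(\theta_j)u(t-\theta_j).
\end{equation}
Its characteristic function $\chi_N$ is given by \eqref{eChi} with $H_F$ replaced by
\[
H_N(s)=I-\int e^{-s\theta}F(\theta)\,d\mu_N(\theta),
\]
and its spectral abscissa is denoted by $\alpha_N$.

Each of the systems \eqref{eSys}, \eqref{eIDE} and \eqref{eImp} is exponentially stable exactly when its spectral abscissa is negative~\cite{HVL}. We therefore state the results in terms of abscissae. The inequality $\limsup\alpha_N<0$ means that all sufficiently fine implementations are stable with a common decay rate.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Auxiliary Elements}\label{sAux}

\begin{definition}\label{dRule}
A \emph{rule} is a sequence of quadrature formulas $\mu_N$ such that, for some constant $\Lambda$ and every continuous $f$,
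\begin{equation}\label{eRule}
\lim_{N\to\infty}\int f\,d\mu_N=\int_0^1f\,d\theta,\qquad
\limsup_{N\to\infty}\int|f|\,d|\mu_N|\le\Lambda\int_0^1|f|\,d\theta .
\end{equation}
\end{definition}

For nonnegative weights, the second condition follows from the first with $\Lambda=1$, and the first extends to Riemann integrable $f$. In all cases the weight of a node at zero tends to zero, so \eqref{eImp} is well posed for large $N$. A subsequence of a rule is again a rule.

\begin{definition}
A function $\vph\in L^\infty(0,1)$ is an \emph{alias} of the rule if
\[
e^{-i\omega_k\theta}\mu_{N_k}\longrightarrow\vph\quad\text{weakly}
\]
for some $N_k\to\infty$ and $\omega_k\in\R$. We say that $(N_k,\omega_k)$ \emph{generates} $\vph$. The set of all aliases is denoted by $\Al$.
\end{definition}

\begin{definition}
Two rules $\mu_N$ and $\mu'_N$ are \emph{equivalent} if
\[
\sup_{\omega\in\R}\Big|\int e^{-i\omega\theta}\,d(\mu_N-\mu'_N)\Big|\longrightarrow0 .
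\]
\end{definition}

\begin{lemma}\label{lBasic}
The following hold for every rule.
\begin{enumerate}[i)]
\item Any sequence $(N_k,\omega_k)$ with $N_k\to\infty$ has a subsequence that generates an alias, and all aliases satisfy $|\vph|\le\Lambda$.
\item The set $\Al$ contains $1$. It is closed under weak limits and under multiplication by $e^{-i\nu\theta}$, $\nu\in\R$. Each alias is generated by a sequence with $\omega_k\to\infty$.
\item Two rules are equivalent if and only if every sequence that generates an alias for both generates the same one. Equivalent rules have the same set $\Al$.
\end{enumerate}
\end{lemma}
\begin{proof}
The measures $e^{-i\omega\theta}\mu_N$ lie in a ball, which is compact and metrizable for weak convergence. By \eqref{eRule}, each limit with $N\to\infty$ is a functional of norm at most $\Lambda$ on $L^1$. This gives i).

In ii), take $\omega_k=0$ to obtain $1$, use a diagonal sequence for weak limits, and add $\nu$ to $\omega_k$ for the multiplication. By Dirichlet's approximation theorem, for each $N$ there are arbitrarily large $\Omega$ with $|e^{-i\Omega\theta_j}-1|\le1/N$ at all nodes. Adding such numbers to $\omega_k$ does not change the alias.

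Part iii) follows from i), since an alias is determined by its Fourier transform.
\end{proof}

One family of functions plays a special role. For $\re z\ge0$ let $e_z(\theta)=e^{-z\theta}$, let $e_\infty=0$, and put
\[
\E=\{e_z:\ \re z\ge0\ \text{or}\ z=\infty\}.
\]
The map $z\mapsto e_z$ is weakly continuous on the closed right half-plane compactified by the point $\infty$. In particular, $\E$ is weakly compact.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Aliases of Specific Rules}\label{sAl}

\subsection{The Case of Composite and Renewal Rules}

Take a base formula $\sum_lb_l\delta_{c_l}$ on $[0,1]$, with real weights and $\sum_lb_l=1$. The associated \emph{composite rule} is
\[
\mu_N=\frac1N\sum_{j=0}^{N-1}\sum_lb_l\,\delta_{(j+c_l)/N}.
\]
It satisfies \eqref{eRule} with $\Lambda=\sum_l|b_l|$. Define
\begin{equation}\label{eGamma}
\gamma_k=\sum_lb_le^{-2\pi ikc_l},\qquad \Gamma=\text{the closure of }\{\gamma_k:k\in\Z\}.
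\end{equation}

\begin{lemma}\label{lComp}
The aliases of a composite rule, and of each of its subsequences, are the functions $\gamma e^{-i\nu\theta}$ with $\gamma\in\Gamma\cup\{0\}$ and $\nu\in\R$.
\end{lemma}
\begin{proof}
Write $\omega=2\pi kN+\nu$ with $k\in\Z$ and $|\nu|\le\pi N$. For $f\in C^1[0,1]$, uniformly in $\omega$,
\[
\int fe^{-i\omega\theta}d\mu_N=\Big(\sum_lb_le^{-i(2\pi k+\nu/N)c_l}\Big)\Big(\frac1N\sum_{j=0}^{N-1}f(j/N)e^{-i\nu j/N}\Big)+O(1/N).
\]
If $\nu$ stays bounded, this equals $\gamma_k\int_0^1fe^{-i\nu\theta}d\theta+o(1)$. If $|\nu|\to\infty$, summation by parts shows that the second factor is $O(1/|\nu|)$. As $k$ and $\nu$ can be chosen freely for each $N$, the lemma follows.
\end{proof}

Next, let $\rho_N$ be a finitely supported probability measure on $(0,\vep_N]$, where $\vep_N\to0$, and let $\ell_N$ be its mean. The associated \emph{renewal rule} is
\begin{equation}\label{eRen}
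\mu_N=\ell_N\sum_{k\ge1}\rho_N^{*k}\quad\text{restricted to }[0,1].
\end{equation}
Thus the weight of a node is $\ell_N$ times the probability that a random walk with step distribution $\rho_N$ visits it. A deterministic step gives the rectangle rule. The following lemma is proved in Appendix~\ref{aRen}.

\begin{lemma}\label{lRen}
Formula \eqref{eRen} defines a rule. A rule with nonnegative weights satisfies $\Al\subset\E$ if and only if it is equivalent to a renewal rule.
\end{lemma}

\subsection{The Case of the Gauss--Legendre Rule}

The Gauss--Legendre rule has the nodes $\theta_j=(1+\cos\vartheta_j)/2$, where $0<\vartheta_1<\dots<\vartheta_N<\pi$ and $P_N(\cos\vartheta_j)=0$. It is symmetric about $1/2$, has positive weights, and is exact up to degree $2N-1$. We use two classical facts~\cite[Theorem~6.21.2 and Section~15.3]{Szego}:
\begin{equation}\label{eGauss}
\frac{(j-\frac12)\pi}{N+\frac12}<\vartheta_j<\frac{j\pi}{N+\frac12},\qquad
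Nw_j=\frac\pi2\sin\vartheta_j+o(1).
\end{equation}
The second holds uniformly for $j/N$ in compact subsets of $(0,1)$.

The aliases depend on the rational relations among the nodes. The next lemma, proved in Appendix~\ref{aRank}, shows that there are few relations besides the symmetry.

\begin{lemma}\label{lRank}
As $N\to\infty$, one can select $N/2-o(N)$ positive zeros of $P_N$ which, together with the number $1$, are linearly independent over $\Q$.
\end{lemma}

\begin{lemma}\label{lGauss}
The aliases of the Gauss--Legendre rule, and of each of its subsequences, are the functions of the form
\begin{equation}\label{eGaussAl}
\vph(\theta)=\lambda\psi(\theta),\qquad \vph(1-\theta)=\lambda\overline{\psi(\theta)},\qquad 0<\theta<\tfrac12,
\end{equation}
where $|\lambda|=1$ and $\psi$ is measurable with $|\psi|\le1$.
\end{lemma}
\begin{proof}
Let $(N_k,\omega_k)$ generate $\vph$. We may assume that $e^{-i\omega_k/2}\to\lambda$. The symmetry of the rule gives $\vph(1-\theta)=\lambda^2\overline{\vph(\theta)}$, which is \eqref{eGaussAl}.

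Conversely, let $\vph$ be given by \eqref{eGaussAl}, and suppose first that $\psi$ is a step function with $|\psi|=1$. A positive zero $y$ of $P_N$ gives the two nodes $(1\mp y)/2$, at which $e^{-i\omega\theta}=e^{-i\omega/2}e^{\pm i\omega y/2}$. By Kronecker's theorem there is $\omega_N$ such that
\[
|e^{-i\omega_N/2}-\lambda|\le1/N,\qquad \big|e^{i\omega_Ny/2}-\psi\big((1-y)/2\big)\big|\le1/N
\]
for all the zeros $y$ selected in Lemma~\ref{lRank}. Then $|e^{-i\omega_N\theta_j}-\vph(\theta_j)|\le2/N$ at all but $o(N)$ nodes. The exceptional nodes have total weight $o(1)$, by \eqref{eGauss} away from the endpoints and by \eqref{eRule} near them. Hence $(N,\omega_N)$ generates $\vph$ along the whole sequence.

A step function with $|\psi|\le1$ is the mean of two step functions of modulus one, so it is the weak limit of rapid alternations between them. Such step functions are weakly dense in the unit ball of $L^\infty$, and Lemma~\ref{lBasic}~ii) completes the proof.
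\end{proof}

Now fix $\kappa>0$ and integers $M=M_N$ such that
\begin{equation}\label{eM}
M_N\to\infty,\qquad M_N\le N^\kappa .
\end{equation}
The \emph{rounded Gauss rule} has the weights $w_j$ and the nodes $\tilde\theta_j$, where $\tilde\theta_j$ is the multiple of $1/M$ nearest to $\theta_j$ (ties are rounded up). Rounding removes almost all the aliases, and its effect on accuracy can be repaired by a small change of the weights. These two facts are proved in Appendices~\ref{aRound} and~\ref{aWeights}.

\begin{lemma}\label{lRound}
For the rounded Gauss rule, every sequence with $|\omega_k|\to\infty$ and $|\omega_k|\le\pi M_{N_k}$ generates the alias $0$. Every alias is either $0$ or $e^{-i\nu\theta}$ with $\nu\in\R$.
\end{lemma}

\begin{lemma}\label{lWeights}
Let $M=N^5$ and $N\ge2$. The nodes $\tilde\theta_j$ are distinct, and the formula on these nodes that is exact up to degree $N-1$ has positive weights. These formulas form a rule equivalent to the rounded Gauss rule.
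\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Key Results}\label{sKey}

We first reduce the stability of the implementations to that of a family of IDEs.

\begin{theorem}\label{tLimit}
For every rule and every system \eqref{eSys},
\begin{equation}\label{eLimit}
\limsup_{N\to\infty}\alpha_N=\max\big(\{\alpha_0\}\cup\{\alpha(\vph F):\vph\in\Al\}\big),
\end{equation}
where the maximum is attained in $[-\infty,\infty)$. In particular, $\limsup\alpha_N<0$ if and only if $\alpha_0<0$ and $\alpha(\vph F)<0$ for every alias $\vph$.
\end{theorem}
\begin{proof}
As $s$ ranges over a compact set, the functions $e^{-s\theta}F(\theta)$ form a compact set in the uniform norm. Hence $\chi_N\to\chi$ locally uniformly. Similarly, if $(N_k,\omega_k)$ generates $\vph$ and $|\omega_k|\to\infty$, dividing the first $n$ rows of the determinant by $i\omega_k$ gives
\begin{equation}\label{eShift}
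(i\omega_k)^{-n}\chi_{N_k}(s+i\omega_k)\longrightarrow\det H_{\vph F}(s)
\end{equation}
locally uniformly. Neither limit vanishes identically. By Hurwitz's theorem and Lemma~\ref{lBasic}~ii), the number $\sigma=\limsup\alpha_N$ is at least $\alpha_0$ and at least every $\alpha(\vph F)$.

Next we show that $\sigma<\infty$. By \eqref{eRule}, there is $\sigma_0>\|A\|+2\|B\|\|C\|$ such that $\|H_N(s)-I\|\le1/2$ for $\re s\ge\sigma_0$ and all large $N$. For these $s$ and $N$,
\[
\chi_N(s)=\det H_N(s)\,\det\big(sI-A-e^{-s}BH_N(s)^{-1}C\big)\ne0 .
\]

If $\sigma=-\infty$, nothing remains to prove. Otherwise choose $N_k\to\infty$ and zeros $s_k$ of $\chi_{N_k}$ with $\re s_k\to\sigma$. If a subsequence of $s_k$ converges, its limit is a zero of $\chi$, so $\sigma\le\alpha_0$. If not, put $\omega_k=\im s_k$ and pass to a subsequence that generates an alias $\vph$. Then \eqref{eShift} gives $\det H_{\vph F}(\sigma)=0$, so $\sigma\le\alpha(\vph F)$.
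\end{proof}

\begin{remark}\label{rLimit}
Theorem~\ref{tLimit} also applies to subsequences. So $\alpha_N$ converges if all subsequences have the same aliases. Since $1$ is always an alias, every rule satisfies
\[
\liminf_{N\to\infty}\alpha_N\ge\max\{\alpha_0,\alpha(F)\}.
\]
This is the obstruction found in~\cite{EDR,MDS}.
\end{remark}

We must now decide which functions $\vph$ map stable kernels to stable kernels. The elements of $\E$ do, because
\begin{equation}\label{eExp}
\alpha(e_zF)=\alpha(F)-\re z,\qquad \alpha(e_\infty F)=-\infty .
\end{equation}
For matrix kernels there are no others. The proof is in Appendix~\ref{aMatrix}.

\begin{lemma}\label{lMatrix}
If $\vph\in L^\infty(0,1)$ does not belong to $\E$, there is a real continuous $2\times2$ kernel $F$ with $\alpha(F)<0<\alpha(\vph F)$.
\end{lemma}

For scalar kernels the answer is different. We say that $\vph\in L^\infty(0,1)$ satisfies the \emph{disc condition} if, for every integer $r\ge1$ and almost every $\tau\in(0,1/r)$, the polynomial
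\begin{equation}\label{eJ}
J_{r,\tau}(z)=1+\sum_{k=1}^r\binom rk\vph(k\tau)z^k
\end{equation}
has no zeros in $|z|<1$. The following lemma is proved in Appendix~\ref{aScalar}.

\begin{lemma}\label{lScalar}
If $\vph$ satisfies the disc condition, then $\alpha(F)<0$ implies $\alpha(\vph F)<0$ for every real continuous scalar kernel $F$. If it does not, there is such a kernel with $\alpha(F)<0<\alpha(\vph F)$.
\end{lemma}

The counterexamples in these two lemmas can be realized by control laws.

\begin{lemma}\label{lReal}
Let $\vph\in L^\infty(0,1)$, and let $G$ be a real continuous $m\times m$ kernel with $\alpha(G)<0<\alpha(\vph G)$. Then there is a law \eqref{eFSA} with $m$ inputs such that $A$ and $A+BK$ are Hurwitz and $\alpha(F)<0<\alpha(\vph F)$.
\end{lemma}
\begin{proof}
Extend $G$ by zero, and approximate it in $L^1(0,\infty)$ by $e^{-\theta}$ times a real matrix polynomial. The approximant can be written as $F(\theta)=Ke^{A\theta}B$ with $A$ Hurwitz. On $\re s\ge0$, the inverse of $H_G$ is bounded, and both $H_F(s)$ and $I-K(sI-A)^{-1}B$ are uniformly close to $H_G(s)$. For a close enough approximation both are therefore invertible there. This gives $\alpha(F)<0$ and shows that $A+BK$ is Hurwitz. By Rouch\'e's theorem, a zero of $\det H_{\vph G}$ in $\re s>0$ persists for $\det H_{\vph F}$.
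\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main Result: Rules That Preserve Stability}\label{sMain}

By Remark~\ref{rLimit}, the following property is the most that can be asked of a rule.

\begin{definition}
A rule \emph{preserves stability in dimension $m$} if $\limsup\alpha_N<0$ for every system \eqref{eSys} with $m$ inputs such that $\alpha_0<0$ and $\alpha(F)<0$.
\end{definition}

\begin{theorem}\label{tMain}
Consider a rule in the sense of Definition~\ref{dRule}.
\begin{enumerate}[i)]
\item Let $m\ge2$. The rule preserves stability in dimension $m$ if and only if each alias is $0$ or $e^{-z\theta}$ with $\re z\ge0$. For nonnegative weights, this holds if and only if the rule is equivalent to a renewal rule \eqref{eRen}.
\item The rule preserves stability in dimension $1$ if and only if each alias satisfies the disc condition.
\end{enumerate}
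Moreover, if the rule does not preserve stability in dimension $m$, there is a finite spectrum assignment law with $m$ inputs for which $A$ and $A+BK$ are Hurwitz, $\alpha(F)<0$, and $\limsup\alpha_N>0$.
\end{theorem}
\begin{proof}
\textit{Necessity:} Suppose that an alias $\vph$ violates the stated condition. There is an $m\times m$ kernel $G$ with $\alpha(G)<0<\alpha(\vph G)$. For $m=1$ it comes from Lemma~\ref{lScalar}. For $m\ge2$ it comes from Lemma~\ref{lMatrix}, after adding zero rows and columns. Lemma~\ref{lReal} provides a law \eqref{eFSA} with the required properties, and Theorem~\ref{tLimit} gives $\limsup\alpha_N\ge\alpha(\vph F)>0$.

\textit{Sufficiency:} Let $\alpha_0<0$ and $\alpha(F)<0$. By \eqref{eExp} or Lemma~\ref{lScalar}, $\alpha(\vph F)<0$ for every alias, and Theorem~\ref{tLimit} applies.

The statement on nonnegative weights is Lemma~\ref{lRen}.
\end{proof}

For composite rules we obtain an order barrier.

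\begin{theorem}\label{tComp}
Consider a composite rule with weights of any sign, and let $\Gamma$ be defined by \eqref{eGamma}.
\begin{enumerate}[i)]
\item The sequence $\alpha_N$ converges to the largest of $\alpha_0$ and the numbers $\alpha(\gamma F)$, $\gamma\in\Gamma$.
\item In each dimension, the rule preserves stability if and only if $\Gamma\subset\{0,1\}$.
\item If the base formula is exact for quadratic polynomials, the rule does not preserve stability. More precisely, the loop
\begin{equation}\label{eInt}
\dot x(t)=u(t-1),\qquad u(t)=-b\Big(x(t)+\int_0^1u(t-\theta)\,d\theta\Big)
\end{equation}
has $\alpha_0<0$ and $\alpha(F)<0$ for all $b>0$, while $\lim\alpha_N>0$ for all large $b$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part i) follows from Lemma~\ref{lComp}, Theorem~\ref{tLimit} and Remark~\ref{rLimit}.

If $\Gamma\subset\{0,1\}$, then $\Al\subset\E$, and stability is preserved by \eqref{eExp}. For a constant alias $\gamma\notin\{0,1\}$, the polynomial \eqref{eJ} is $1-\gamma+\gamma(1+z)^r$. Its zero $(1-1/\gamma)^{1/r}-1$ tends to $0$ as $r\to\infty$, so the disc condition fails. Also $\gamma\notin\E$. Theorem~\ref{tMain} gives ii).

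In \eqref{eInt} we have $\alpha_0=-b$ and $sH_F(s)=s+b-be^{-s}$. A zero with $\re s\ge0$ would satisfy $|s+b|\le b$, that is, $s=0$. Since $H_F(0)=1+b$, we get $\alpha(F)<0$. Now apply the base formula to the identity
\[
\theta^2-\theta+\frac16=\frac1{\pi^2}\sum_{k\ge1}\frac{\cos2\pi k\theta}{k^2},\qquad 0\le\theta\le1 .
\]
Exactness gives $\sum_{k\ge1}k^{-2}\re\gamma_k=0$. By Dirichlet's theorem, $\gamma_k$ is close to $1$ for some $k\ge1$. Hence $\re\gamma<0$ for some $\gamma\in\Gamma$.

Put $\beta=-b\gamma$, so that $sH_{\gamma F}(s)=s-\beta+\beta e^{-s}$. For large $b$ we have $\re\beta>1$, and $|\beta e^{-s}|<1$ on the circle $|s-\beta|=1$. Rouch\'e's theorem gives a zero inside this circle. Thus $\alpha(\gamma F)>0$, and iii) follows from i) and ii).
\end{proof}

To treat the Gauss--Legendre rule, define
\begin{equation}\label{eG}
g(F)=\max_{|\psi|\le1}\ \spr\int_0^{1/2}\Big(\psi(\theta)F(\theta)+\overline{\psi(\theta)}F(1-\theta)\Big)d\theta .
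\end{equation}
The maximum is taken over measurable functions and exists by weak compactness.

\begin{theorem}\label{tGauss}
The following hold for every system \eqref{eSys}.
\begin{enumerate}[i)]
\item For the Gauss--Legendre rule, $\alpha_N$ converges in $[-\infty,\infty)$. The limit is negative if and only if $\alpha_0<0$ and $g(F)<1$. It is positive if $g(F)>1$. For $m=1$,
\begin{equation}\label{eG1}
g(F)=\max_{|c|=1}\int_0^{1/2}|F(\theta)+cF(1-\theta)|\,d\theta .
\end{equation}
\item For the rounded Gauss rule under \eqref{eM}, and for the rule of Lemma~\ref{lWeights},
\[
\lim_{N\to\infty}\alpha_N=\max\{\alpha_0,\alpha(F)\}.
\]
In particular, there is a rule with $N$ nodes and positive weights that is exact up to degree $N-1$ and preserves stability in every dimension.
\end{enumerate}
\end{theorem}
\begin{proof}
The limit in i) exists by Lemma~\ref{lGauss} and Remark~\ref{rLimit}. The same lemma shows that $g(F)$ is the maximum of $\spr\int_0^1\vph F\,d\theta$ over $\Al$, and that $\Al$ is invariant under multiplication by complex numbers of modulus at most one. Write $T_\vph(s)=I-H_{\vph F}(s)$.

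Let $g(F)<1$ and $\vph\in\Al$. Since $e^{-i\nu\theta}\vph\in\Al$, we have $\spr T_\vph(i\nu)<1$ for all real $\nu$. The functions $\det(I-tT_\vph(s))$, $0\le t\le1$, thus have no imaginary zeros. They tend to $1$ at infinity in the right half-plane, uniformly in $t$. So their number of zeros in that half-plane does not depend on $t$, and $\alpha(\vph F)<0$.

Let $g(F)\ge1$. For some alias, $T_\vph(0)$ has an eigenvalue $\beta$ with $|\beta|\ge1$. Then $\vph/\beta\in\Al$ and $\alpha(\vph F/\beta)\ge0$. If $g(F)>1$, the same argument applies to $T_\vph(\sigma)$ for a small $\sigma>0$, and gives an alias with abscissa at least $\sigma$. Theorem~\ref{tLimit} now yields the assertions on the limit.

For $m=1$, the largest real part of $e^{i\eta}$ times the integral in \eqref{eG} is $\int_0^{1/2}|e^{i\eta}F(\theta)+e^{-i\eta}F(1-\theta)|\,d\theta$. Maximizing over real $\eta$ gives \eqref{eG1}.

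Part ii) follows from Lemmas~\ref{lRound} and~\ref{lWeights}, Theorem~\ref{tLimit} and Remark~\ref{rLimit}.
\end{proof}

A digital controller also holds its output between the ticks of its clock. Holding is a known remedy for the instability caused by quadrature~\cite{MMRD,Zhong}. The next result shows that it works when only $N$ of the $M$ stored inputs are used, where $N$ may be any fixed positive power of $M$.

\begin{corollary}
Use the rounded Gauss rule under \eqref{eM}. Compute $u$ from \eqref{eImp} at the instants $k/M$ only, and hold it constant in between. If $\alpha_0<0$, the sampled loop is exponentially stable for all large $N$, whether or not \eqref{eIDE} is stable.
\end{corollary}
\begin{proof}
Put $B_M=M\int_0^{1/M}e^{A\theta}d\theta\,B$, so that $B_M\to B$. The nonzero eigenvalues of the discrete-time loop are the numbers $e^{s/M}$ for which $|\im s|\le\pi M$ and
\[
\det\begin{bmatrix}M(e^{s/M}I-e^{A/M})&-e^{-s}B_M\\-C&H_N(s)\end{bmatrix}=0 .
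\]
Suppose that there are solutions $s_k$ with $\re s_k\ge0$ for some $N_k\to\infty$. A finite limit point would be a zero of $\chi$, so $|s_k|\to\infty$. The function $(e^w-1)/w$ is bounded away from zero for $\re w\ge0$, $|\im w|\le\pi$. Hence the inverse of the upper left block tends to zero.

Along a subsequence, $\re s_k$ either tends to infinity or converges. Then $H_{N_k}(s_k)\to I$, by \eqref{eRule} in the first case and by Lemma~\ref{lRound} in the second. The determinant is therefore nonzero for large $k$, a contradiction.
\end{proof}

\begin{remark}
For a rule that preserves stability, the stability charts of~\cite{OEM}, intersected with the set where $\alpha_0<0$, are exactly the charts of the condition $\limsup\alpha_N<0$. For a composite rule with rational nodes, $\Gamma$ is finite. The Lyapunov matrix criterion of~\cite{OEM} can then be applied, under its own hypotheses, to the real $2m\times2m$ forms of the finitely many kernels $\gamma F$.
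\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Illustrative Examples}\label{sEx}

\begin{example}
The first example of~\cite{OEM} is the law \eqref{eFSA} for a double integrator, with $K=[c_1,c_2]$ and $F(\theta)=c_2+c_1\theta$. The ideal loop is stable if and only if $c_1,c_2<0$, which we assume. Put
\[
S=\int_0^1|F|\,d\theta=|c_2|+|c_1|/2 .
\]
Formula \eqref{eG1} gives $g(F)=S$. For $\gamma<0$ the kernel $\gamma F$ is positive, so $\alpha(\gamma F)<0$ if and only if $|\gamma|S<1$. Also, $S<1$ implies $\alpha(F)<0$. Theorems~\ref{tComp} and~\ref{tGauss} give the following exact conditions.
\begin{center}
\begin{tabular}{lll}
\hline
Rule&$\Gamma$&Condition for $\lim\alpha_N<0$\\
\hline
Trapezoidal&$\{1\}$&$\alpha(F)<0$\\
Simpson&$\{1,-1/3\}$&$\alpha(F)<0$ and $S<3$\\
Midpoint&$\{1,-1\}$&$S<1$\\
Gauss--Legendre&&$S<1$\\
Rounded Gauss&&$\alpha(F)<0$\\
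\hline
\end{tabular}
\end{center}

Take $K=[-1,-2]$, which places both poles at $-1$. Then $S=5/2$ and
\[
\re H_F(i\omega)=1+\frac{3\sin\omega}{\omega}-\frac{1-\cos\omega}{\omega^2}.
\]
This is at least $1/2$ for $|\omega|\le\pi$, and at least $1-0.66-2/\pi^2>0$ for $|\omega|\ge\pi$. Hence $\alpha(F)<0$. For all large $N$, the trapezoidal, Simpson and rounded Gauss implementations are stable, while the midpoint and Gauss--Legendre implementations are unstable. For the last two, $\alpha_N$ tends to the root $\sigma\approx2.04$ of $\int_0^1(2+\theta)e^{-\sigma\theta}d\theta=1$.
\end{example}

\begin{example}
The nodes of a rule that preserves stability need not be commensurate. In \eqref{eRen}, take the steps $1/N$ and $\sqrt2/N$ with equal probabilities. The nodes and weights are
\[
\theta_{jk}=\frac{j+k\sqrt2}{N}\in(0,1],\qquad w_{jk}=\frac{1+\sqrt2}{2N}\binom{j+k}{j}2^{-j-k},\qquad j,k\ge0 .
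\]
This rule preserves stability in every dimension.
\end{example}

\begin{example}
The two classes in Theorem~\ref{tMain} are different. Consider the rule
\[
\mu_N=\frac1N\sum_{j=1}^N\Big[\Big(1-\frac jN\Big)\delta_{j/N}+\frac{j-1/2}{N}\,\delta_{(j-1/2)/N}\Big].
\]
It is $1-\theta$ times the rectangle rule plus $\theta$ times the midpoint rule. By the proof of Lemma~\ref{lComp}, its aliases are $0$, $1$ and $1-2\theta$, multiplied by $e^{-i\nu\theta}$. With $w=ze^{-i\nu\tau}$, the polynomials \eqref{eJ} are
\[
1,\qquad(1+w)^r,\qquad(1+w)^{r-1}\big(1+(1-2r\tau)w\big).
\]
None vanishes in the open unit disc, so the rule preserves stability for one input. Since $1-2\theta\notin\E$, it destabilizes some two-input law with stable internal dynamics.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

The stability of fine quadrature implementations of \eqref{eSys} is governed by the ideal loop and by a family of IDEs indexed by the aliases of the rule. For nonnegative weights and at least two inputs, the internal IDE can replace this family for all systems exactly when the rule is equivalent to a renewal rule. Composite rules of order greater than two and the Gauss--Legendre rule do not have this property, but rounded Gauss nodes combine it with a high degree of exactness.

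Two questions remain open. One is to bound the index $N$ beyond which the asymptotic conclusions hold. The other is to find the clock resolution, necessarily finer than any power of $1/N$, at which the rounded Gauss rule ceases to preserve stability.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

\section{Proof of Lemma~\ref{lRen}}\label{aRen}

\textit{Part one.} For the measures \eqref{eRen}, put
\begin{equation}\label{eZ}
z_N(\omega)=\frac1{\ell_N}\int(1-e^{-i\omega\theta})\,d\rho_N(\theta),
\end{equation}
so that $\re z_N(\omega)\ge0$. We claim that along any sequence of pairs $(N,\omega)$ with $N\to\infty$,
\begin{equation}\label{eClaim}
z_N(\omega)\to z\quad\Longrightarrow\quad e^{-i\omega\theta}\mu_N\to e_z\ \text{ weakly},
\end{equation}
where $z=\infty$ is allowed.

Let $R_N=\ell_N\sum_{k\ge0}\rho_N^{*k}$ on $[0,\infty)$. For real $s>0$, summing a geometric series gives
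\[
\int e^{-(s+i\omega)\theta}dR_N=\frac1{z_N(\omega)+d_N},\qquad d_N=\frac1{\ell_N}\int e^{-i\omega\theta}(1-e^{-s\theta})\,d\rho_N .
\]
Clearly $|d_N|\le s$. Moreover,
\[
\int\theta^2d\rho_N\le\vep_N\ell_N,\qquad \int|1-e^{-i\omega\theta}|^2d\rho_N=2\ell_N\re z_N(\omega).
\]
Taylor's formula and the Cauchy--Schwarz inequality now give
\[
|d_N-s|\le s^2\vep_N/2+s\sqrt{2\vep_N\re z_N(\omega)} .
\]
So the Laplace transform of $e^{-i\omega\theta}R_N$ tends to $1/(s+z)$, which is that of $e_z$.

The case $\omega=0$ shows that the measures $e^{-\theta}R_N$ have bounded mass. The functions $e^{-s\theta}$, $s>0$, span a dense subspace of $C_0[0,\infty)$. Hence $e^{-i\omega\theta}R_N\to e_z$ against continuous functions of compact support. In particular $R_N$ tends to Lebesgue measure, so it has little mass near $\theta=1$ and we may restrict to $[0,1]$. The term $k=0$ has mass $\ell_N\to0$. This proves \eqref{eClaim}.

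Taking $\omega=0$ in \eqref{eClaim} shows that \eqref{eRen} is a rule. Every sequence $z_N(\omega)$ has a limit point in the compactified half-plane, so all aliases lie in $\E$. By Lemma~\ref{lBasic}, the same holds for every equivalent rule.

\textit{Part two.} Let $\mu_N$ be a rule with nonnegative weights and $\Al\subset\E$. Fix a metric for weak convergence on a ball that contains all the measures involved. Let $e_{\xi_N(\omega)}$ be a point of $\E$ nearest to $e^{-i\omega\theta}\mu_N$. By Lemma~\ref{lBasic}~i), their distance tends to zero uniformly in $\omega$. Therefore
\[
\sup_\omega\Big|\int fe^{-i\omega\theta}d\mu_N-\int_0^1fe_{\xi_N(\omega)}\,d\theta\Big|\longrightarrow0
\]
for each continuous $f$. Since the weights are nonnegative, this extends to the indicator function of $(0,\vep]$.

Let $\rho_{N,\vep}$ be the restriction of $\mu_N$ to $(0,\vep]$, normalized to mass one, and let $z_{N,\vep}$ be the corresponding function \eqref{eZ}. For fixed $\vep$ we obtain
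\begin{equation}\label{eDiag}
\sup_\omega\big|z_{N,\vep}(\omega)-Z_\vep(\xi_N(\omega))\big|\longrightarrow0,\qquad
Z_\vep(\xi)=\frac2{\vep^2}\int_0^\vep\big(1-e_\xi(\theta)\big)d\theta .
\end{equation}
Choose $\vep_N\to0$ so slowly that \eqref{eDiag} remains true with $\vep=\vep_N$. Let $\mu'_N$ be the renewal rule with step distribution $\rho_{N,\vep_N}$.

We have $Z_\vep(\xi)\to z$ whenever $\vep\to0$ and $\xi\to z$. For finite $z$ this is Taylor's formula. For $z=\infty$, note that $1-\int_0^1e^{-w\theta}d\theta$ has a simple zero at $w=0$, has no other zero in $\re w\ge0$, and tends to $1$ at infinity there. Hence $|Z_\vep(\xi)|\ge c\min\{|\xi|,1/\vep\}$ with an absolute constant $c>0$.

Now let $(N_k,\omega_k)$ generate an alias for both rules. Pass to a subsequence with $\xi_{N_k}(\omega_k)\to z$. The alias of $\mu_N$ is $e_z$ by construction. The alias of $\mu'_N$ is $e_z$ by \eqref{eDiag} and \eqref{eClaim}. By Lemma~\ref{lBasic}~iii), the rules are equivalent.\qed

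%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Lemma~\ref{lRank}}\label{aRank}

We write $\tot$ for Euler's totient function.

\textit{Part one.} Let $p$ be an odd prime with $N<p<2N$, and define $L$ by $2L=2N+1-p$, so that $2\le2L\le N$. We show that $\tot(2L)$ positive zeros of $P_N$ are rationally independent together with $1$.

We have
\[
2^NP_N(y)=\sum_{0\le k\le N/2}a_ky^{N-2k},\qquad a_k=\frac{(-1)^k(2N-2k)!}{k!\,(N-k)!\,(N-2k)!}.
\]
Let $v$ be the valuation on an algebraic closure of $\Q_p$, with $v(p)=1$. We write $a\equiv b$ when $v(a-b)>0$. The formula shows that $v(a_k)=1$ for $k<L$ and $v(a_k)=0$ for $k\ge L$.

Choose $\varpi$ with $\varpi^{2L}=-a_L/a_0$, so that $v(\varpi)=-1/(2L)$. The number $(a_k/a_0)\varpi^{-2k}$ has valuation $k/L$ for $k<L$ and $k/L-1$ for $k\ge L$. Hence, coefficient by coefficient,
\[
\frac{2^NP_N(\varpi Y)}{a_0\varpi^N}\equiv Y^{N-2L}(Y^{2L}-1).
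\]
Let $\zeta$ be a primitive root of unity of order $2L$. As $p\nmid2L$, the nonzero roots of the reduced polynomial are simple. So for each $j$ modulo $2L$ there is exactly one zero $y_j$ of $P_N$ with $y_j/\varpi\equiv\zeta^j$.

The field $\Q_p(\zeta)$ is unramified over $\Q_p$, so $\varpi$ has degree $2L$ over it. There is therefore an automorphism $T$ of the algebraic closure that fixes $\Q_p(\zeta)$ and sends $\varpi$ to $\zeta\varpi$. It preserves $v$ and permutes the zeros of $P_N$. Consequently $Ty_j=y_{j+1}$.

Suppose that $\sum_{j=0}^{d-1}q_jy_j=q$ with rational $q_j$ and $q$, where $d=\tot(2L)$. Apply $T^l$, multiply by $\zeta^{-l}$, and sum over $l$ modulo $2L$. The result is
\[
\Big(\sum_{j=0}^{d-1}q_j\zeta^j\Big)\Big(\sum_{l=0}^{2L-1}\zeta^{-l}y_l\Big)=0 .
\]
The second factor, divided by $\varpi$, is congruent to $2L$, so it is not zero. Since $\zeta$ has degree $d$ over $\Q$, all the $q_j$ vanish, and then so does $q$.

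Thus $1,y_0,\dots,y_{d-1}$ are independent over $\Q$. An isomorphism of splitting fields carries the $y_j$ to real zeros of $P_N$. Their absolute values are the required positive zeros.

\textit{Part two.} It remains to choose $p$. We have
\begin{equation}\label{eTot}
\frac{\tot(2L)}{L}=\prod_q\Big(1-\frac1q\Big)\ge1-\sum_q\frac1q,
\end{equation}
where $q$ runs over the odd primes dividing $L$. These are the odd primes dividing $2N+1-p$.

Fix $\vep\in(0,1)$ and an integer $Z\ge3$. Let $Q$ be the product of the odd primes up to $Z$. Choose a residue class modulo $Q$ that differs from both $0$ and $2N+1$ modulo each of these primes. Let $\mathcal P$ be the set of primes in this class and in the interval $(N,(1+\vep)N]$. There are finitely many classes, so the prime number theorem for arithmetic progressions gives
\[
|\mathcal P|\sim\frac{\vep N}{\tot(Q)\log N}.
\]

By the Brun--Titchmarsh inequality~\cite{MV}, an interval of length $X>k$ contains at most $2X/(\tot(k)\log(X/k))$ primes from a given reduced class modulo $k$. Apply it with $X=\vep N$ and $k=Qq$, where $q$ is a prime with $Z<q\le\sqrt N$. For large $N$, at most $5|\mathcal P|/(q-1)$ elements of $\mathcal P$ have $q\mid L$. (If $q\mid2N+1$, there are none.) Also, $L$ has at most one prime factor larger than $\sqrt N$.

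The mean over $\mathcal P$ of the sum in \eqref{eTot} is therefore at most $5/Z+N^{-1/2}$. Since $L\ge(1-\vep)N/2$, some $p\in\mathcal P$ satisfies
\[
\tot(2L)\ge(1-\vep)\big(1-5/Z-N^{-1/2}\big)N/2
\]
for $Z>5$ and large $N$. As $\vep$ may be arbitrarily small and $Z$ arbitrarily large, the lemma follows.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Lemma~\ref{lRound}}\label{aRound}

In this proof $\mu_N$ denotes the Gauss--Legendre rule before rounding.

\textit{Part one.} We show that for continuous $f$,
\begin{equation}\label{eOsc}
\int fe^{-i\omega\theta}d\mu_N\longrightarrow0\qquad\text{if }|\omega|\to\infty\text{ and }|\omega|\le N^{\kappa+1}.
\end{equation}
The nodes with $j/N$ close to $0$, $1/2$ or $1$ have small total weight. For the others, \eqref{eGauss} shows that $Nw_jf(\theta_j)$ is uniformly close to a step function of $j/N$. So it suffices to prove that
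\begin{equation}\label{eSum}
\sum_{aN\le j\le bN}e^{-i\omega\theta_j}=o(N)
\end{equation}
for each interval $[a,b]$ contained in $(0,1/2)$ or in $(1/2,1)$.

Fix an integer $p\ge\kappa+1$. The expansion of Stieltjes~\cite[Theorem~8.21.5]{Szego} states that, uniformly on compact subsets of $(0,\pi)$,
\[
C_N\sqrt{\sin\vartheta}\,P_N(\cos\vartheta)=\re\Big[e^{i((N+1/2)\vartheta-\pi/4)}\big(1+b_N(\vartheta)\big)\Big]+O(N^{-p}).
\]
Here $C_N>0$, and
\[
b_N(\vartheta)=\sum_{l=1}^{p-1}h_{l,N}\,\frac{e^{il(\vartheta-\pi/2)}}{(2\sin\vartheta)^{l}}
\]
with constants $h_{l,N}=O(N^{-l})$. Put
\[
\Psi_N(\vartheta)=\frac{(N+1/2)\vartheta+\pi/4+\arg(1+b_N(\vartheta))}{\pi N}.
\]
At a zero $\vartheta_j$, the number $N\Psi_N(\vartheta_j)$ is within $O(N^{-p})$ of an integer. By \eqref{eGauss}, this integer is $j$. Moreover, $\Psi_N(\vartheta)\to\vartheta/\pi$ with all derivatives. Inverting $\Psi_N$, we obtain
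\[
\theta_j=X_N(j/N)+O(N^{-p-1}),
\]
where $X_N(y)\to(1+\cos\pi y)/2$ with all derivatives on $[a,b]$. The remainder changes \eqref{eSum} by $O(1)$.

No derivative of $(1+\cos\pi y)/2$ vanishes on $[a,b]$. Hence, for each fixed $r\ge1$ and large $N$, the phase $\Phi(t)=\omega X_N(t/N)/(2\pi)$ satisfies
\[
|\Phi^{(r)}(t)|\asymp\lambda_r:=|\omega|N^{-r},\qquad aN\le t\le bN .
\]

If $|\omega|\le N$, then $\Phi'$ is monotone and $|\Phi'|\le1/3$. The Kusmin--Landau inequality~\cite[Theorem~2.1]{GK} bounds $\sum e^{-2\pi i\Phi(j)}$ by $O(1/\lambda_1)=O(N/|\omega|)$.

If $|\omega|>N$, choose $r\ge2$ with $N^{-3/2}\le\lambda_r\le N^{-1/2}$. Only finitely many values of $r$ occur. With $R=2^{r-1}$, van der Corput's estimate~\cite[Theorems~5.9, 5.11 and 5.13]{Tit} bounds the sum by
\[
O\big(N\lambda_r^{1/(2R-2)}+N^{1-2/R}\lambda_r^{-1/(2R-2)}\big).
\]
This is $o(N)$, because $3/(4R-4)<2/R$ for $R\ge2$. Thus \eqref{eOsc} holds.

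\textit{Part two.} Consider a sequence with $|\omega|\to\infty$ and $|\omega|\le\pi M$. Passing to subsequences, we may assume that $\omega/M\to\beta$. Let $\langle t\rangle\in[-1/2,1/2)$ be the difference between $t$ and its nearest integer, and put $W(t)=e^{i\beta\langle t\rangle}$. Since $\tilde\theta_j=\theta_j-\langle M\theta_j\rangle/M$,
\begin{equation}\label{eW}
\sum_jw_jf(\tilde\theta_j)e^{-i\omega\tilde\theta_j}=\int f(\theta)e^{-i\omega\theta}W(M\theta)\,d\mu_N+o(1).
\end{equation}

Given $\vep>0$, take a trigonometric polynomial $V$ of period one with $\int_0^1|W-V|\,dt<\vep$. Apply \eqref{eOsc} at the frequencies $2\pi lM$, $l\ne0$. By Weyl's criterion, $M\theta$ is asymptotically uniformly distributed modulo one under $\mu_N$. Hence
\[
\int|W-V|(M\theta)\,d\mu_N<\vep\quad\text{for large }N .
\]
If $W$ is replaced by $V$ in \eqref{eW}, the integral becomes a finite sum of integrals with frequencies $\omega-2\pi lM$. Their moduli lie between $|\omega|$ and $N^{\kappa+1}$ for large $N$, so these integrals tend to zero by \eqref{eOsc}. As $\vep$ is arbitrary, the sequence generates the alias $0$.

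Finally, $e^{-i\omega\tilde\theta_j}$ has period $2\pi M$ in $\omega$. So every alias is generated by a sequence with $|\omega|\le\pi M$. Either $|\omega|\to\infty$ and the alias is $0$, or a subsequence tends to some $\nu$ and the alias is $e^{-i\nu\theta}$.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Lemma~\ref{lWeights}}\label{aWeights}

Let $q$ be a real polynomial of degree less than $N$, and let $\|q\|$ be its norm in $L^2(0,1)$. Expansion in Legendre polynomials gives $\max|q|\le N\|q\|$. Markov's inequality gives $\max|q'|\le2N^2\max|q|$. With $\eta=N^3/M=N^{-2}$ we get
\begin{equation}\label{eMarkov}
|q(\tilde\theta_j)-q(\theta_j)|\le\eta\|q\| .
\end{equation}
The Gauss rule satisfies $\sum_jw_jq(\theta_j)^2=\|q\|^2$ and $\sum_jw_j=1$. Therefore
\[
\Big(\sum_jw_jq(\tilde\theta_j)^2\Big)^{1/2}\ge(1-\eta)\|q\| .
\]
It follows that the $N$ rounded nodes are distinct, and that their Lagrange polynomials $q_j$ satisfy $\|q_j\|\le\sqrt{w_j}/(1-\eta)$. The bound $\max|q|\le N\|q\|$, applied to the Lagrange polynomials of the original nodes, gives $1\le N\sqrt{w_j}$.

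The interpolatory weights are $\tilde w_j=\int_0^1q_j\,d\theta$. By \eqref{eMarkov},
\[
|\tilde w_j-w_j|=\Big|\sum_kw_k\big(q_j(\theta_k)-q_j(\tilde\theta_k)\big)\Big|\le\frac{\eta\sqrt{w_j}}{1-\eta}\le\frac{N}{N^2-1}\,w_j .
\]
So $\tilde w_j>0$ and $\sum_j|\tilde w_j-w_j|\to0$, which implies the equivalence.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Lemma~\ref{lMatrix}}\label{aMatrix}

Let $\vep\in(0,1)$, and let $f_1$ and $f_2$ be real smooth functions with compact supports in $(0,1-\vep)$ and $(0,\vep)$, respectively. For real $c$, put
\[
F=\begin{bmatrix}-c\,f_1*f_2&c\,f_1\\ f_2&0\end{bmatrix}.
\]
Then $\det H_F\equiv1$, so $\alpha(F)=-\infty$. On the other hand, $\det H_{\vph F}(s)=1+cD(s)$, where
\[
D(s)=\iint\big(\vph(\theta+\tau)-\vph(\theta)\vph(\tau)\big)f_1(\theta)f_2(\tau)e^{-s(\theta+\tau)}\,d\theta\,d\tau .
\]
The function $D$ is entire and decays exponentially as $s\to+\infty$.

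Suppose first that $D\not\equiv0$ for some choice of $\vep$, $f_1$ and $f_2$. The image under $D$ of the open right half-plane is then open and connected. If it missed $\R\setminus\{0\}$, it would also miss $0$, and $\im D$ would have constant sign. Harnack's inequality would give $|\im D(s)|\ge|\im D(1)|/s>0$ for real $s\ge1$, contradicting the exponential decay. So $D(s)$ is real and nonzero at some $s$ with $\re s>0$. The choice $c=-1/D(s)$ gives $\alpha(\vph F)>0$.

Suppose now that $D\equiv0$ for all choices. Then, for every $\vep$ and $f_2$,
\begin{equation}\label{eMult}
\int\vph(\theta+\tau)f_2(\tau)\,d\tau=\vph(\theta)\int\vph f_2\,d\tau\qquad\text{for almost all }\theta\in(0,1-\vep).
\end{equation}
If $\vph$ vanished almost everywhere near $0$, taking approximate identities for $f_2$ would give $\vph=0\in\E$. Hence for each $\vep$ there is $f_2$ with $\int\vph f_2\,d\tau\ne0$. By \eqref{eMult}, $\vph$ agrees almost everywhere with a smooth function on $[0,1)$. This function satisfies $\vph(\theta+\tau)=\vph(\theta)\vph(\tau)$ for $\theta+\tau<1$. It follows that $\vph(0)=1$ and $\vph'=\vph'(0)\vph$, so $\vph(\theta)=e^{-z\theta}$.

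As $\vph\notin\E$, we have $\re z<0$. Put $\sigma=(\re z)/2$, and define the constant $b>0$ by $b\int_0^1e^{-\sigma\theta}d\theta=1$. The kernel $F=bI$ has $\alpha(F)=\sigma<0$ and $\alpha(\vph F)=\sigma-\re z>0$.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Lemma~\ref{lScalar}}\label{aScalar}

\textit{Part one.} Suppose that the disc condition fails. Then there are $r$, $\tau<1/r$ and $z_0$ such that $0<|z_0|<1$, $J_{r,\tau}(z_0)=0$, and $\tau,2\tau,\dots,r\tau$ are Lebesgue points of $\vph$. Fix $t\in(|z_0|,1)$. For small $\vep$, let $f_\vep$ be the triangular probability density on $[\tau-\vep,\tau+\vep]$, and put
\[
F=-\sum_{k=1}^r\binom rkt^kf_\vep^{*k},\qquad\text{so that}\qquad H_F(s)=\Big(1+t\int e^{-s\theta}f_\vep(\theta)\,d\theta\Big)^r .
\]
Since $t<1$, we have $\alpha(F)<0$.

The density $f_\vep^{*k}$ is bounded by $1/\vep$ and supported within $k\vep$ of $k\tau$. Hence $H_{\vph F}(s)\to J_{r,\tau}(te^{-s\tau})$ locally uniformly as $\vep\to0$. The limit has a zero with real part $\tau^{-1}\log(t/|z_0|)>0$. By Hurwitz's theorem, $\alpha(\vph F)>0$ for small $\vep$.

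\textit{Part two.} Suppose that the disc condition holds and that $\alpha(F)<0$. Choose $\vep>0$ such that $G(\theta)=e^{\vep\theta}F(\theta)$ still satisfies $\alpha(G)<0$. For $\tau>0$ and $r=\lfloor1/\tau\rfloor$, put
\[
p_\tau(z)=1-\tau\sum_{k=1}^rG(k\tau)z^k,\qquad q_\tau(z)=1-\tau\sum_{k=1}^r\vph(k\tau)G(k\tau)z^k .
\]
The function $p_\tau(e^{-s\tau})$ is the characteristic function of the rectangle implementation of the IDE with kernel $G$. Along any sequence $\tau\to0$, the rectangle rule is a renewal rule. By Lemma~\ref{lRen}, Theorem~\ref{tLimit} and \eqref{eExp}, $p_\tau$ has no zeros in $|z|\le1$ for all small $\tau$.

We use Szeg\H{o}'s composition theorem~\cite[Section~3.4]{RS} in the following form. If $\sum_{k=0}^r\binom rka_kz^k$ has no zeros in $|z|\le1$ and $\sum_{k=0}^r\binom rkb_kz^k$ has no zeros in $|z|<1$, then $\sum_{k=0}^r\binom rka_kb_kz^k$ has no zeros in $|z|\le1$. Applied to $p_\tau$ and $J_{r,\tau}$, it shows that $q_\tau$ has no zeros in $|z|\le1$ for almost all small $\tau$.

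It remains to pass to the limit, although $\vph$ is only measurable. For $\psi\in L^1(0,1)$, extended by zero, and $\eta>0$,
\begin{equation}\label{eAv}
\frac1\eta\int_\eta^{2\eta}\tau\sum_{k\ge1}|\psi(k\tau)|\,d\tau\le2\int_0^1|\psi(\theta)|\sum_{\theta/(2\eta)\le k\le\theta/\eta}\frac1k\,d\theta\le3\|\psi\|_{L^1}.
\end{equation}
Take continuous functions $\vph_l$ with $\|\vph-\vph_l\|_{L^1}\le1/l$. Choose $\eta_l\to0$ such that the Riemann sums of $\vph_lGe^{-s\theta}$ with step at most $2\eta_l$ are within $1/l$ of the integral for $|s|\le l$. By \eqref{eAv}, for large $l$ there is $\tau_l\in[\eta_l,2\eta_l]$ such that $q_{\tau_l}$ has no zeros in $|z|\le1$ and
\[
\tau_l\sum_k|\vph-\vph_l|(k\tau_l)\le4/l .
\]
Then $q_{\tau_l}(e^{-s\tau_l})\to H_{\vph G}(s)$ locally uniformly. By Hurwitz's theorem, $H_{\vph G}$ has no zeros in $\re s>0$. Therefore $\alpha(\vph F)=\alpha(\vph G)-\vep<0$.\qed

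%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
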